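# Boosting Fairness Monitors: Sharp Verdicts without Mixing Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing monitors for the long-run fairness of a partially observed Markov chain take a bound on its mixing time as input, and this bound multiplies the number of observations they need. We show that the only information missing from the trace is whether the system has been explored. First, we give an interval that uses no knowledge of the system, is essentially as narrow as the true error of the running average, and is uniformly sound up to the stationary mass of the unexplored states. Second, we prove a boosting theorem for systems whose transition graph is known but whose probabilities are not. The verdicts of any sound monitor can be rounded *inwards*, either to one of finitely many critical values or all the way to the first interval. Third, we construct one monitor for each graph that approaches, on every irreducible system, the smallest interval that soundness permits. It does so at rate $\sqrt{\log\log t/t}$, after a burn-in that is independent of the requested precision.

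## 1 Introduction

A fairness monitor watches one run of a decision-maker and maintains a confidence interval for a long-run quantity, such as the acceptance rate of a group. Henzinger, Karimi, Kueffner and Mallik [1] develop such monitors for Markov chains and for partially observed Markov chains (POMCs). Under full observation, their monitors for transition probabilities need no quantitative knowledge of the system. For general properties, or under partial observation, they assume aperiodicity, a stationary start and a known bound $\tau$ on the mixing time. The error is then of order $\sqrt{\tau\log t/t}$.

This assumption is expensive. In their lending experiment the available bound is $\tau\approx1.7\cdot10^5$, and the projected cost of monitoring demographic parity is about $10^{12}$ observations. They also define a path-based semantics for reducible systems, which their monitors do not cover.

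We ask what a sound error bar really costs, beyond the cost of an accurate estimate. For systems with a known transition graph, the extra cost is essentially that of one coarse verdict. Our contributions are the following.

1. **Monitoring arbitrary POMCs.** An interval computed from the fluctuations of the trace is uniformly sound, up to twice the stationary mass of the unexplored states (Theorem 1, Corollary 2). The constants are absolute. The chain may be countable, periodic, reducible and non-stationary.
2. **Boosting.** Given the graph, any pointwise sound monitor can be used as a black box to obtain a uniformly sound one. Once the black box excludes finitely many critical values, the new monitor has the precision of the running average (Theorem 7).
3. **Optimal verdicts for every graph.** For every graph, conditional average and irreducible system, we identify the smallest interval that a sound monitor can reach. One monitor approaches it at rate $\sqrt{\log\log t/t}$ (Theorem 9). Thus such a property is either unmonitorable or monitorable at the rate available for independent data.

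### 1.1 Motivating Examples

**A bank that may go idle.** In the lending graph of [1], a start state $S$ leads to an applicant with a visible group and a hidden score, then to a decision, and back to $S$. Add an idle state with a self-loop and with edges from and to $S$, and suppose that the bank never idles. If the frequency of loans to group $A$ is $\mu$, then the best possible verdict is $[0,\mu]$. Yet the *conditional* acceptance rate of group $A$ can be monitored to any precision. Here division makes monitoring possible, whereas in [1] it is a main source of error.

**A bank with two hidden policies.** Take two copies of the lending graph, and let each decision lead to either start state. If successive rounds are independent, one copy explains the data. The other could conceal anything, so the best verdict is $[0,1]$. If the rounds are dependent, acceptance rates can be monitored to any precision, with no bound on how rarely the policy changes.

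Both conclusions follow from Theorem 9.

### 1.2 Related Work

Albarghouthi and Vinitsky [2] monitor fairness for independent decisions. The closest work to ours is [1].

Several works replace prior mixing information by data. Hsu et al. [3] and Wolfer and Kontorovich [4] estimate mixing parameters of finite, fully observed chains. Daca et al. [5] assume full observation and a lower bound on the transition probabilities. Jerison [6] uses a regenerative structure, and Alquier and Doukhan [7] estimate a dependence coefficient for chains with infinite memory. Cousins, Haddadan and Upfal [8] move a known mixing bound into lower-order terms, and Corollary 2(b) recovers a result of that kind. Our boosting theorem needs neither an estimate of a mixing parameter nor an observed regeneration.

Normalising by the range of partial sums is classical in simulation, where the guarantees are asymptotic [9]. Our finite-sample argument combines Hopf's maximal ergodic lemma [10] with gambler's ruin and the median-of-means device. Rarely entered traps are a known obstruction to inference [11], and Ryabko [12] gives a qualitative criterion for testability of ergodic processes. Theorem 8 uses standard ideas: normalised maximum likelihood [13], universal likelihood-ratio confidence sets [14], and Le Cam's amplification of tests [15]. The term "boosting" is borrowed from Schapire [16].

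## 2 Preliminaries

**Systems.** A POMC has a countable state set, a transition matrix $M$, an initial distribution, and a labelling of states by observations. Its hidden run is $X_1,X_2,\dots$, with observations $W_1,W_2,\dots$. A *class* is a closed irreducible set of states.

**Assumption 1.** The run almost surely enters a positive recurrent class.

This includes all finite POMCs and all POMCs satisfying Assumption 2 of [1].

**Properties.** An *atom* of arity $n$ is a function $\nu$ from words of length $n$ to $[0,1]$; other bounded ranges are rescaled. Write $\nu_t=\nu(W_t\dots W_{t+n-1})$. The path-based value of $\nu$ is
$$\mu=\lim_{t\to\infty}\frac1t\sum_{s\le t}\nu_s .$$
By the ergodic theorem, this is almost surely the stationary mean in the class that the run enters.

A bounded specification expression (BSE) is an arithmetic expression over atoms. A *conditional average* is a BSE $\varphi=\nu/\nu'$ with $0\le\nu\le\nu'\le1$. Its value is $\mu/\mu'$, defined when $\mu'>0$. Atoms are the case $\nu'=1$. Demographic parity, equal opportunity and disparate impact are differences or quotients of two conditional averages.

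**Soundness.** A monitor maps $W_1\dots W_t$, possibly using private randomness, to a closed interval $I_t$. It *errs* at time $t$ if the value is defined and lies outside $I_t$. It is *$\delta$-pointwise sound* on a set of POMCs if, on each of them, it errs at any fixed time with probability at most $\delta$. It is *$\delta$-uniformly sound* if the probability of ever erring is at most $\delta$.

**Reduction to one class.** Condition the run on entering a given class, and let $f(x)$ be the probability of doing so from $x$. The conditioned run is a Markov chain with transitions $M(x,y)f(y)/f(x)$. It uses only transitions of $M$ and is unchanged inside the class. In our soundness proofs we may therefore assume that the class entered, and hence the value, is deterministic.

**Counting events.** Suppose that $k$ successive events each have conditional probability at most $p$ given the past. The Azuma–Hoeffding inequality gives
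$$\mathbb P\bigl(\text{at least }(p+s)k\text{ of them occur}\bigr)\le e^{-2s^2k}.\tag{1}$$
Throughout, $C$ denotes an absolute constant.

## 3 Monitoring Arbitrary POMCs

### 3.1 Monitoring Algorithm

Time is divided into epochs $j=1,2,\dots$. Put
$$\ell_j=2^jn,\qquad k_j=\Bigl\lceil32\ln\frac{2(j+1)^4}{\delta}\Bigr\rceil,\qquad\delta_j=e^{-k_j/32},$$
so that
$$\sum_{j\ge1}2(j+1)^2\delta_j\le\delta.\tag{2}$$
Epoch $j$ consists of $k_j$ disjoint consecutive blocks. Each block has $2\ell_j+n-1$ observations and therefore yields $2\ell_j$ evaluations of an atom.

**Algorithm 1** (for $\nu/\nu'$, with a slack parameter $D\ge0$). In epoch $j$:

1. Let $m_j$ and $m_j'$ be the lower medians of the block averages of $\nu$ and $\nu'$ in epoch $j-1$. Initially $m_1=0$ and $m_1'=1$.
2. For each block, record its *deviation*: the largest absolute value of a prefix sum of $\nu-m_j$ or of $\nu'-m_j'$ within the block.
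3. Let $R_j$ be the least number bounding the deviations of at least three quarters of the blocks.
4. At the end of the epoch, return $m_j$, $m_j'$ and
$$r_j=\frac{18\,(4R_j+n+D)}{\ell_j}.$$

The algorithm uses $O(k_j+n)$ registers. Put $\Lambda_t=\ln(2/\delta)+\ln\ln t$. If $j$ is the last epoch completed at time $t$, then $\ell_j\ge t/(C\Lambda_t)$.

A set $A$ of hidden states is *explored* in epoch $j$ if at least half of the blocks visit $A$ within their first $\ell_j$ positions.

**Theorem 1 (Exploration suffices).** Run Algorithm 1 for an atom $\nu$, with $D=0$, on a POMC satisfying Assumption 1. Every positive recurrent class, with stationary distribution $\pi$, contains deterministic sets $A_i^+,A_i^-$ with $\pi(A_i^\pm)\ge2^{-i}$ for which the following holds. With probability at least $1-\delta$, for all $1\le i\le j$, if the sets $A_i^+$ and $A_i^-$ of the class eventually entered are explored in epoch $j$, then
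$$|\mu-m_j|\le r_j+2^{-i}-2^{-j}.$$

**Corollary 2.** Each of the following holds with probability at least $1-\delta$, simultaneously for all $j$.

(a) $|\mu-m_j|\le r_j+2u_j$, where $u_j$ is the stationary mass of the states $x$ of that class for which $\{x\}$ is not explored in epoch $j$.

(b) If the chain is irreducible with mixing time at most $\tau$, then $|\mu-m_j|\le r_j+16\tau/\ell_j$.

We next compare the radius with the actual error of the running average. For an irreducible POMC, let $\Phi(s)$ be the least number with the following property. From every state, with probability at least $7/8$, the first $s$ prefix sums of $\nu-\mu$ and of $\nu'-\mu'$ all have absolute value at most $\Phi(s)$.

**Theorem 3 (Precision).** On an irreducible POMC satisfying Assumption 1, the bounds
$$|m_j-\mu|,\ |m_j'-\mu'|\le\frac{\Phi(2\ell_j)}{\ell_j},\qquad R_j\le3\Phi(2\ell_j)$$
hold for all $j\ge2$ with probability at least $1-\delta/2$, and almost surely for all large $j$. If the chain is finite, then $\Phi(s)\le\sigma\sqrt{8s}+O(1)$, where $\sigma^2$ is the sum of the asymptotic variances of $\nu$ and $\nu'$.

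### 3.2 Technical Proofs of Correctness

We find a large set of states from which no stopping rule loses in expectation against a given threshold. We then show that a run which keeps visiting this set is unlikely to drift steadily below the threshold.

**Safe states.** Let $Z$ be a function from words of length $n$ to $[-1,1]$. Write $Z_t$ for its evaluations, $S_t=Z_1+\dots+Z_t$, and $g(x)=\mathbb E_xZ_1$. A *stopping rule* is a bounded integer variable $T\ge0$ such that $\{T\ge t\}$ is determined by $X_1,\dots,X_t$. By the Markov property, $\mathbb E_xS_T=\mathbb E_x\sum_{t\le T}g(X_t)$. Whenever a bounded function $h$ satisfies $h-Mh=g$, telescoping gives
$$\mathbb E_x\sum_{t\le T}g(X_t)=h(x)-\mathbb E_xh(X_{T+1}).\tag{3}$$
Call $x$ *$D$-safe for $Z$* if $\mathbb E_xS_T\ge-D$ for every stopping rule $T$.

The first lemma is Hopf's maximal ergodic lemma in the form we need.

**Lemma 4.** If $Z$ has stationary mean $\alpha>0$ in a positive recurrent class, then the $0$-safe states of that class have stationary mass at least $\alpha$.

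*Proof.* Put $v_0=0$ and $v_{s+1}=\max(0,Mv_s-g)$. By backward induction, $v_s(x)$ is the maximum of $-\mathbb E_xS_T$ over stopping rules $T\le s$. In particular, $v_s$ is bounded and increases with $s$. On $B_s=\{v_{s+1}>0\}$ we have $g=Mv_s-v_{s+1}$, so
$$\sum_{x\in B_s}\pi(x)g(x)\le\pi Mv_s-\pi v_{s+1}=\pi v_s-\pi v_{s+1}\le0.$$
The sets $B_s$ increase to the complement of the set $A$ of $0$-safe states. Hence $\pi(A)\ge\sum_{x\in A}\pi(x)g(x)\ge\alpha$. ∎

**Lemma 5 (Ruin).** If $x$ is $D$-safe, then for all $a>0$, $b\ge0$ and $s\ge1$,
$$\mathbb P_x\Bigl(\max_{t\le s}S_t\le b,\ S_s\le-a\Bigr)\le\frac{b+n+D}{a}.$$

*Proof.* Let $\rho$ be the first $t\le s$ with $S_t>b$, or $s$ if there is none. Then $T=\rho+n-1$ is a stopping rule. Always $S_T\le b+n$, and on the event in question $S_T\le-a+n-1$. If that event has probability $p$, then
$$-D\le\mathbb E_xS_T\le b+n-p(a+b+1).\qquad∎$$

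**Lemma 6.** Fix a set $A$ of $D$-safe states and an epoch $j$. With probability at least $1-(j+1)\delta_j$, the following two statements are not both true.

(i) $A$ is explored in epoch $j$.

(ii) For some $R\ge0$ and some $\gamma$ with $17(4R+n+D)/\ell_j\le\gamma\le1$, at least three quarters of the blocks have all prefix sums of $Z+\gamma$ in $[-2R,2R]$.

*Proof.* Write $\ell=\ell_j$. Consider the at most $j+1$ numbers $B\in\{n,2n,\dots,2^jn\}$ with $B\ge n+D$. Call a block *$B$-bad* if it visits $A$ in its first $\ell$ positions and the sums of $Z$ started at the first such visit satisfy
$$\max_{t\le\ell}S_t\le B-n-D,\qquad S_\ell\le-8B.$$
This event is determined within the block. By the strong Markov property and Lemma 5, its probability given the earlier blocks is at most $1/8$. By (1), except with probability $(j+1)\delta_j$, for every $B$ fewer than a quarter of the blocks are $B$-bad.

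Now suppose that (i) and (ii) hold, and put $Q=4R+n+D$. Since $n\le Q\le\ell$, one of our numbers $B$ satisfies $Q\le B\le2Q$. At least a quarter of the blocks both visit $A$ in their first $\ell$ positions and satisfy the bound in (ii). In such a block, the sums started at the first visit obey $S_t\le4R-\gamma t$. Therefore $S_t\le4R\le B-n-D$ for $t\le\ell$, and
$$S_\ell\le4R-17Q\le-16Q\le-8B.$$
So at least a quarter of the blocks are $B$-bad. ∎

**Proof of Theorem 1.** Assume that the class entered is deterministic, and put $c=\mu-2^{-i}$. If $c\le0$, let $A_i^+$ be the whole class; the upper bound on $\mu$ is then trivial. Otherwise, let $A_i^+$ be the set of states of the class that are $0$-safe for $Z=\nu-c$. Lemma 4 gives $\pi(A_i^+)\ge2^{-i}$.

Suppose that $\mu-m_j>r_j+2^{-i}-2^{-j}$. Since $2^{-j}=n/\ell_j$, the number $\gamma=c-m_j\le1$ is at least $17(4R_j+n)/\ell_j$. Also $Z+\gamma=\nu-m_j$, so statement (ii) of Lemma 6 holds with $R=R_j$. The probability that this happens while $A_i^+$ is explored is therefore at most $(j+1)\delta_j$.

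The lower bound on $\mu$ is symmetric, with $Z=\mu+2^{-i}-\nu$. The total failure probability is at most $\sum_j2j(j+1)\delta_j\le\delta$. ∎

**Proof of Corollary 2.** Given $0\le u<1/2$, let $i\le j$ be the largest index with $2^{-i}>u$. Then $2^{-i}-2^{-j}\le2u$. For $u\ge1/2$, the bound $|\mu-m_j|\le2u$ is trivial.

For (a), take $u=u_j$. Each of $A_i^\pm$ has mass greater than $u_j$, so it contains an explored singleton and is itself explored.

For (b), take $u=8\tau/\ell_j$ and let $A$ be one of $A_i^\pm$. Any two rows of $M^t$ have total variation distance at most $2^{-\lfloor t/\tau\rfloor}$. Hence $h=\sum_{t\ge0}(M^t1_A-\pi(A))$ has oscillation at most $2\tau$, and $h-Mh=1_A-\pi(A)$. Let $T$ count the positions before the first visit to $A$, truncated at $\ell_j$. Equation (3) gives $\pi(A)\,\mathbb E_xT\le2\tau$.

A block thus misses $A$ in its first $\ell_j$ positions with conditional probability at most $1/4$. By (1), $A$ is explored except with probability $\delta_j$. Adding $2\delta_j$ to the failure probability of each epoch stays within (2). ∎

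**Proof of Theorem 3.** By (1), except with probability $\delta_j$, at least three quarters of the blocks of epoch $j$ have all prefix sums of $\nu-\mu$ and $\nu'-\mu'$ bounded by $\Phi(2\ell_j)$. If this holds in epoch $j-1$, both medians have error at most $\Phi(\ell_j)/\ell_j$. If it also holds in epoch $j$, then
$$R_j\le\Phi(2\ell_j)+2\Phi(\ell_j)\le3\Phi(2\ell_j).$$
Now use $\sum_j\delta_j\le\delta/2$ and the Borel–Cantelli lemma.

For a finite chain, the windows of $n$ hidden states form a finite irreducible chain. Its Poisson equation writes the vector of centred prefix sums as a bounded term plus a martingale, whose second moment after $s$ steps is $\sigma^2s+O(1)$. Doob's maximal inequality gives the last claim. ∎

## 4 Monitoring POMCs with a Known Graph

A monitor cannot see which hidden states have been explored. We now show that any sound monitor supplies the relevant information implicitly.

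Let $G$ be a strongly connected directed graph with $N$ labelled vertices and $d$ edges. Let $\mathcal P(G)$ consist of all POMCs on these vertices that use only edges of $G$, with any initial distribution. They may be reducible. Let $\mathcal P^+(G)$ consist of those that give every edge positive probability.

Fix a conditional average $\varphi=\nu/\nu'$ that is defined on $\mathcal P^+(G)$. A *component* is an irreducible Markov chain on a subset of the vertices that uses only edges of $G$. We write $\varphi(K)$ for the value of a component $K$.

**Definition (Critical values).** For a vertex set $A$, let $v^+(A)$ and $v^-(A)$ be the supremum and infimum of $\varphi(K)$ over the components $K$ inside $A$ whose value is defined. Sets with no such component are ignored. The finitely many numbers $v^\pm(A)$ are the *critical values*.

For $n\le2$, each critical value is the value of a simple cycle, because stationary edge frequencies decompose into cycles. For the frequency of a label on a complete graph with self-loops, the only critical values are $0$ and $1$.

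**Definition (Limit interval).** Let $H$ be a component whose value is defined. A vertex set $A$ is *avoidable* for $H$ if some component disjoint from $A$ has the same stationary observation law as $H$. The *limit interval* $J(H)$ is the convex hull of $\varphi(H)$ and the values $v^\pm(A)$ of all avoidable sets $A$.

### 4.1 Key Idea

We show that every system has a set $A$ of safe states which also supports a component whose value is at least the true value. If the run keeps visiting $A$, then Lemma 6 validates the upper endpoint from Algorithm 1.

If the run avoids $A$, then its observations could equally come from a system in which $A$ contains a trap of value close to $v^+(A)$. A sound monitor must then keep $v^+(A)$ in its interval. Consequently, a monitor that excludes $v^+(A)$ has given evidence that $A$ was visited, even though neither $A$ nor the visit is identified.

### 4.2 Monitoring Algorithm

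A *weak monitor* is any monitor for $\varphi$ that is $1/8$-pointwise sound on $\mathcal P^+(G)$.

**Algorithm 2** (boosting a weak monitor $\mathcal W$). Output $[0,1]$ initially. In epoch $j$:

1. Run Algorithm 1 with $D=nN$. Let $E_j=\bigl[\frac{m_j-r_j}{m_j'},\frac{m_j+r_j}{m_j'}\bigr]\cap[0,1]$, or $E_j=[0,1]$ if $m_j'=0$.
2. Run a fresh copy of $\mathcal W$ on the first $\ell_j$ observations of each block.
3. *Retain* the critical values that lie in at least a quarter of the resulting intervals.
4. From the end of this epoch until the end of the next, output the convex hull of $E_j$ and the retained values.

**Theorem 7 (Boosting).** For every weak monitor $\mathcal W$, Algorithm 2 is $\delta$-uniformly sound on $\mathcal P(G)$.

Moreover, let $H$ be a component with $\mu'>0$, and let $J$ be an interval. Suppose that, from every state of $H$ and at each time $t\ge L$, with probability at least $7/8$ the output of $\mathcal W$ contains no critical value outside $J$. Then on $H$, with probability at least $1-\delta$, every epoch $j\ge2$ with $\ell_j\ge L$ yields an output inside the convex hull of
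$$J\quad\text{and}\quad\varphi(H)\pm C\,\frac{\Phi(2\ell_j)+nN}{\mu'\ell_j}.\tag{4}$$
The same inclusion holds almost surely for all large $j$.

For example, consider the frequency of a label on a complete graph. A monitor that can merely keep its interval away from $0$ and $1$ is boosted to the precision of the running average. Its observation time $L$ enters additively and is not multiplied by $1/\varepsilon^2$.

**A universal weak monitor.** The next construction applies to any BSE $\varphi$. For a word $w$ of length $t$, let $p(w)$ be its largest probability under a POMC in $\mathcal P(G)$, and put $z_t=Nt^d$. For $\beta\in(0,1)$, the monitor $\mathcal L_\beta$ outputs the closed convex hull of
$$\Bigl\{\varphi(M):\ M\in\mathcal P^+(G),\ \max_x\mathbb P_{M,x}(w)\ge\beta\,p(w)/z_t\Bigr\},$$
ignoring undefined values.

A closed interval $J'$ is *certifiable on $H$ at length $L$* if some randomised test on $L$ observations

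- accepts with probability at least $3/4$ from every state of $H$, and
- accepts with probability at most $1/4$ from every state of every $M\in\mathcal P^+(G)$ with $\varphi(M)\notin J'$.

Any $1/4$-pointwise sound monitor gives such a test if, from every state of $H$, its output at time $L$ lies in $J'$ with probability at least $3/4$. This includes monitors designed specifically for $H$.

**Theorem 8.** The monitor $\mathcal L_\beta$ is $\beta$-pointwise sound on $\mathcal P^+(G)$. If $J'$ is certifiable on $H$ at length $L$, then from every state of $H$,
$$\mathbb P\bigl(\mathcal L_\beta(W_1\dots W_t)\not\subseteq J'\bigr)\le(1+z_t^2/\beta)\,e^{-\lfloor t/L\rfloor/8}.$$

We now return to conditional averages. Let $L(H)$ be the least length at which one can certify on $H$ some closed interval that contains $J(H)$ and no further critical value. By the preceding remark, $L(H)$ is a lower bound on the time that any sound monitor needs to get sufficiently close to $J(H)$.

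**Theorem 9 (Optimal verdicts).** Let $\mathcal A$ be Algorithm 2 with $\mathcal W=\mathcal L_{1/8}$. It is $\delta$-uniformly sound on $\mathcal P(G)$. For every component $H$ with $\mu'>0$, the following hold.

(a) **Lower bound.** If $H$ starts in stationarity, then at every time, the output of any monitor that is $\beta$-pointwise sound on $\mathcal P(G)$ contains $J(H)$ with probability at least $1-2\beta$.

(b) **Burn-in.** $L(H)$ is finite. With probability at least $1-\delta$, the monitor $\mathcal A$ satisfies (4) with $J=J(H)$ in all epochs $j\ge2$ with
$$\ell_j\ge C\,d\,L(H)\ln\bigl(2d\,L(H)\bigr).$$

(c) **Rate.** Almost surely, for all large $t$, the output of $\mathcal A$ lies in the convex hull of
$$J(H)\quad\text{and}\quad\varphi(H)\pm\left(\frac{C\sigma}{\mu'}\sqrt{\frac{\Lambda_t}{t}}+O\Bigl(\frac{\Lambda_t}{t}\Bigr)\right).$$
Here $C$ is absolute, and the constant in $O(\cdot)$ depends on $G$, $H$ and $\varphi$.

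### 4.3 Technical Proofs of Correctness

**Circulations.** A *circulation* is a nonnegative edge weighting $F$ with equal inflow and outflow at every vertex. Put $F(x)=\sum_yF(x,y)$. On the vertices with $F(x)>0$, the chain $M_F(x,y)=F(x,y)/F(x)$ has invariant measure $F(\cdot)$, so it is a disjoint union of components. Conversely, the stationary edge frequencies of a component $K$ form a circulation $F_K$.

The next two lemmas are the two halves of the key idea.

**Lemma 10 (Safe sets contain components).** Let $H$ be a component with value $c$. It has sets of states $A^+$ and $A^-$ such that:

- all states of $A^+$ are $nN$-safe for $\nu-c\nu'$, and $v^+(A^+)\ge c$;
- all states of $A^-$ are $nN$-safe for $c\nu'-\nu$, and $v^-(A^-)\le c$.

*Proof.* Let $M$ be the transition matrix of $H$. The function $Z=\nu-c\nu'$ has stationary mean zero and takes values in $[-c,1-c]$. Let $h$ solve $h-Mh=g$, let $x^*$ maximise $h$, and put
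$$A=\{x:\ h(x)\ge h(x^*)-nN\}.$$
By (3), every state of $A$ is $nN$-safe. If $A$ contains all states of $H$, then $H$ itself shows that $v^+(A)\ge c$.

Otherwise, start at $x^*$ and run until the first exit from $A$. Let $o(x)<\infty$ be the expected number of visits to $x$ before the exit. By (3) and dominated convergence,
$$\sum_xo(x)g(x)>nN.\tag{5}$$

Erase the loops of this path as they are formed. Its transitions split into cycles inside $A$ and one self-avoiding path, which leaves each vertex at most once. Let $F(x,y)$ be the expected number of transitions from $x$ to $y$ in the erased cycles. Then $F$ is a circulation inside $A$, and
$$F(x,y)\le o(x)M(x,y),\qquad0\le o(x)-F(x)\le1.$$
Whenever $F(x)>0$, it follows that
$$F(x)\,\bigl\|M_F(x,\cdot)-M(x,\cdot)\bigr\|_{\mathrm{TV}}=\sum_y\bigl(F(x,y)-F(x)M(x,y)\bigr)^+\le1.$$

Couple $M_F$ and $M$ step by step, starting both from the unnormalised measure $F(\cdot)$. This measure is invariant for $M_F$, so mass at most $N$ becomes uncoupled in each of the first $n-1$ steps. Let $g_F(x)$ be the expectation of $Z_1$ under $M_F$. The range of $Z$ has length at most one, so (5) gives
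$$\sum_xF(x)g_F(x)\ \ge\ \sum_xF(x)g(x)-(n-1)N\ \ge\ \sum_xo(x)g(x)-nN\ >\ 0.$$

Hence $F\ne0$, and $Z$ has positive stationary mean in some component $K$ of $M_F$. Since $Z$ vanishes wherever $\nu'$ does, $\varphi(K)$ is defined, and it exceeds $c$. Take $A^+=A$. The same argument for $-Z$ gives $A^-$. ∎

**Lemma 11 (Sound monitors detect visits).** Let a monitor be $\beta$-pointwise sound on $\mathcal P^+(G)$. For every POMC in $\mathcal P(G)$, every time $t$, every vertex set $A$, and $v\in\{v^+(A),v^-(A)\}$,
$$\mathbb P\bigl(X_1,\dots,X_t\notin A\ \text{ and }\ v\notin I_t\bigr)\le\beta.\tag{6}$$

*Proof.* The left side is a polynomial in the transition probabilities. By continuity, we may assume that the matrix $M$ is positive on all edges. Let $K$ be a component inside $A$ whose value is defined, and let $M_s$ be the chain of the circulation $F_M+sF_K$.

The chain $M_s$ is positive on all edges and has the same rows as $M$ outside $A$. Paths avoiding $A$ therefore have the same probability under both. Soundness on $M_s$ gives (6) with $\varphi(M_s)$ in place of $v$.

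As $s\to\infty$, the stationary distribution of $M_s$ tends to that of $K$, and so do its rows on the states of $K$. Thus $\varphi(M_s)\to\varphi(K)$. Since $I_t$ is closed, Fatou's lemma shows that the set of numbers $v$ satisfying (6) is closed. It contains every such $\varphi(K)$, and hence $v^\pm(A)$. ∎

**Proof of Theorem 7.** For soundness, assume that the class entered is deterministic, with value $c$. Take $A^+$ from Lemma 10 and put $v=v^+(A^+)\ge c$. Fix an epoch $j$.

By Lemma 11 and (1), except with probability $\delta_j$, fewer than a quarter of the blocks both avoid $A^+$ in their first $\ell_j$ positions and exclude $v$. Except with probability $(j+1)\delta_j$, the conclusion of Lemma 6 holds for $A^+$ and $Z=\nu-c\nu'$. Assume both.

If $v$ is retained, the upper endpoint of the output is at least $c$. Otherwise, more than three quarters of the blocks exclude $v$, so $A^+$ is explored. Put $\gamma=cm_j'-m_j\le1$. Then
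$$Z+\gamma=(\nu-m_j)-c(\nu'-m_j'),$$
whose prefix sums lie in $[-2R_j,2R_j]$ in at least three quarters of the blocks. Lemma 6 forces $\gamma<r_j$. The interval $E_j$ is nonempty, because $0\le m_j\le m_j'$, and its upper endpoint is therefore at least $c$.

The lower endpoint is symmetric. The total failure probability is at most $\sum_j2(j+2)\delta_j\le\delta$.

For precision, let $\ell_j\ge L$. By (1), except with probability $\delta_j$, fewer than a quarter of the weak intervals contain a critical value outside $J$. In that case all retained values lie in $J$.

Now assume the bounds of Theorem 3, and put $e=\Phi(2\ell_j)/\ell_j$. If $e>\mu'/2$, the interval in (4) contains $[0,1]$. Otherwise $m_j'\ge\mu'/2$ and $|m_j-\varphi(H)m_j'|\le2e$. Every point of $E_j$ is then within $(4e+2r_j)/\mu'$ of $\varphi(H)$, which gives (4). A union bound and the Borel–Cantelli lemma finish the proof. ∎

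**Proof of Theorem 8.** Let $\Theta$ be a nonempty set of pairs consisting of a transition matrix on $G$ and an initial state. Put $p_\Theta(w)=\sup_{\theta\in\Theta}\mathbb P_\theta(w)$. We first show that every function $\psi$ from words of length $t$ to $[0,1]$ satisfies
$$\sum_w\psi(w)p_\Theta(w)\le z_t\sup_{\theta\in\Theta}\mathbb E_\theta\psi.\tag{7}$$

The probability of a hidden path depends only on its *type*, meaning its first vertex and its edge counts. There are at most $z_t$ types. For each type $a$, choose $\theta_a$ in the closure of $\Theta$ that maximises this probability. Summing over the paths labelled $w$ gives $p_\Theta(w)\le\sum_a\mathbb P_{\theta_a}(w)$. This implies (7).

In particular, $\sum_wp(w)\le z_t$. If $\mathcal L_\beta$ errs on $w$, the true probability of $w$ is less than $\beta p(w)/z_t$. Summing over such words proves soundness.

Next, let $\Theta$ consist of the pairs with $M\in\mathcal P^+(G)$ and $\varphi(M)\notin J'$; if there are none, we are done. Apply the certifying test to $q=\lfloor t/L\rfloor$ consecutive segments, and let $\psi(w)$ be the probability that a majority accept. By (1),
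$$\mathbb E_H(1-\psi)\le e^{-q/8},\qquad\sup_{\theta\in\Theta}\mathbb E_\theta\psi\le e^{-q/8}.$$
If $\mathcal L_\beta(w)\not\subseteq J'$, then $\mathbb P_H(w)\le p(w)\le(z_t/\beta)p_\Theta(w)$. By (7), these words have total probability at most
$$\mathbb E_H(1-\psi)+\frac{z_t}{\beta}\sum_w\psi(w)p_\Theta(w)\le(1+z_t^2/\beta)e^{-q/8}.\qquad∎$$

It remains to show that avoidable sets are the only obstruction.

**Lemma 12.** For every $\eta>0$, the closed $\eta$-neighbourhood $J'$ of $J(H)$ is certifiable on $H$ at some finite length.

*Proof.* Let $\Theta$ be the closure of the set of matrices $M\in\mathcal P^+(G)$ with $\varphi(M)\notin J'$. We claim that no $M_0\in\Theta$ has a class with the stationary observation law of $H$.

Take $M_i\to M_0$ with $M_i\in\mathcal P^+(G)$ and $c_i=\varphi(M_i)\notin J'$. By symmetry and by passing to a subsequence, assume that $c_i>\max J'$, that $c_i\to c$, and that Lemma 10 gives the same set $A^+$ for every $M_i$. Since $v^+(A^+)\ge c_i>\max J(H)$, this set is not avoidable.

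A class of $M_0$ with the observation law of $H$ would therefore contain some $x\in A^+$. Safety gives, for all $i$ and $t$,
$$\mathbb E_{M_i,x}\sum_{s\le t}(\nu_s-c_i\nu_s')\ge-nN.$$
Let $i\to\infty$, divide by $t$, and let $t\to\infty$. We obtain $\mu-c\mu'\ge0$, contradicting $c\ge\varphi(H)+\eta$. This proves the claim.

Fix $M_0\in\Theta$. For each of its classes, choose a word whose stationary frequency differs from its frequency in $H$. Consider the test that accepts when the empirical frequencies of these finitely many words are close to those of $H$. By the ergodic theorem, at a sufficiently large length it accepts with probability above $3/4$ from every state of $H$, and below $1/4$ from every state of $M_0$. The second bound persists in a neighbourhood of $M_0$.

Cover the compact set $\Theta$ by finitely many such neighbourhoods. Amplify each of their tests by a majority vote over consecutive segments, and accept when all the amplified tests accept. By (1), this certifies $J'$ at a sufficiently large length. ∎

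**Proof of Theorem 9.** Uniform soundness follows from Theorems 7 and 8.

(a) Let $A$ be avoidable. Take a component disjoint from $A$ with the observation law of $H$, extend it to a POMC on $G$, and start it in the component's stationary distribution. Its run never visits $A$. By Lemma 11, each of $v^\pm(A)$ is excluded with probability at most $\beta$, and the same is then true under $H$. By soundness, this also holds for $\varphi(H)$. Both endpoints of $J(H)$ are among these numbers, so a union bound gives the claim.

(b) There are finitely many critical values, so Lemma 12 with small $\eta$ gives $L(H)<\infty$. For $\beta=1/8$, the bound of Theorem 8 is at most $1/8$ whenever $t\ge C\,d\,L(H)\ln(2d\,L(H))$; here we use $N\le d$. Now apply Theorem 7.

(c) Combine the almost sure part of Theorem 7 with $\Phi(s)\le\sigma\sqrt{8s}+O(1)$ and $\ell_j\ge t/(C\Lambda_t)$. ∎

### 4.4 Comparison with the Existing Approach

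**Precision.** For an atom, the uniformly sound POMC monitor of [1] has radius of order $n\sqrt{\tau\ln(t/\delta)/t}$. When $J(H)$ is a point, ours has leading term $C\sigma\sqrt{\Lambda_t/t}$. It requires the graph, but no mixing bound, stationarity or aperiodicity. The size of the graph enters only the burn-in and a lower-order term.

**General BSEs.** Suppose that a BSE is built from conditional averages whose limit intervals are points, and that its denominators have nonzero values. Interval arithmetic and a union bound, as in [1, 2], preserve the rate $\sqrt{\Lambda_t/t}$.

For an arbitrary BSE, use $\mathcal L_\beta$ with $\beta=\delta/(t(t+1))$ at time $t$. This monitor is $\delta$-uniformly sound on $\mathcal P^+(G)$. By Theorem 8, it reaches any verdict certifiable at length $L$, with probability at least $1-\delta$, after $O\bigl(L(d\ln(2dL)+\ln(1/\delta))\bigr)$ observations.

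**Computation.** Given the critical values, Algorithm 2 adds one counter for each of them to Algorithm 1. The costly step is evaluating $\mathcal L_\beta$, a polynomial optimisation problem in $d$ variables.

This step can often be omitted, because the proof of Theorem 7 uses the soundness of $\mathcal W$ only through (6). One may replace its output by the set of values $v^\pm(A)$ for which some path avoiding $A$ carries the observed word. Then (6) holds with $\beta=0$. Under full observation, this set is empty as soon as the word covers all states. In the original lending graph it is empty after three observations, because every cycle passes through $S$.

## 5 Conclusion

For a POMC with a known graph, monitoring a conditional average separates into two tasks: estimating the average and excluding finitely many critical values. Their costs add, and the second does not grow with the requested precision. The critical values that cannot be excluded determine exactly the best verdict available to any sound monitor.

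We have not optimised the absolute constants or implemented the monitors. We do not claim that $\sigma$ is the smallest possible variance constant for every graph, since a model-based estimator may improve on the running average. It remains open whether the factor $d\ln(2dL(H))$ in the burn-in is necessary, and which graphs admit computationally efficient weak monitors.
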